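# Existence and Uniqueness of an Interpolation Scale for Cone Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract** Varying the angle carries a circular cone to its dual through the second-order cone. We show that this parameter has a unique counterpart for proper cones in finite dimensions. Call two proper cones compatible if their intersection and their sum are proper. There is exactly one rule that joins every compatible couple by a continuous path of proper cones, passes the monotonicity of linear maps from the ends to the intermediate cones, and is consistent on subintervals. This rule commutes with duality, and it also interpolates the monotonicity of continuous nonlinear maps on open convex sets. On circular cones it is affine in $\log\tan\theta$. Applied to any proper cone and its dual, it produces a canonical self-dual cone.

**Keywords** Circular cone · Cone monotonicity · Interpolation · Self-dual cone · Comparison principle

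**Mathematics Subject Classification (2020)** 15B48 · 46B70 · 47H07 · 52A20

## 1 Introduction

For $\theta\in(0,90^\circ)$, the circular cone with half-aperture $\theta$ is
$$\mathcal L_\theta:=\{x=(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}\mid \|x_2\|\le x_1\tan\theta\}.$$
Its dual is $\mathcal L_{90^\circ-\theta}$, and $\mathcal L_{45^\circ}$ is the second-order cone $\mathcal K^n$. The spectral values of $x$ associated with $\mathcal L_\theta$ are [14]
$$\lambda_1(x)=x_1-\|x_2\|\cot\theta,\qquad \lambda_2(x)=x_1+\|x_2\|\tan\theta. \tag{1}$$
Zhou and Chen [15] studied the maps $f^{\mathcal L_\theta}$ obtained by applying a scalar function $f$ to these values. They found that the angle is decisive for whether $f^{\mathcal L_\theta}$ preserves the order of $\mathcal L_\theta$. They also stressed two difficulties: the cone is not self-dual, and non-symmetric cones have had to be treated one at a time.

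This leads us to ask what replaces the angle for an arbitrary cone. Can two cones $K_0,K_1$ be joined by a path $K_s$ in such a way that a map which is monotone at both ends is monotone all along? Does the path from $K$ to $K^*$ pass through a self-dual cone? The obvious constructions fail. The combination $(1-s)K_0+sK_1$ equals $K_0+K_1$ for all $0<s<1$. Averaging cross-sections depends on the chosen hyperplane and does not preserve monotonicity, even in the plane (Example 4.1).

Our main result, Theorem 3.1, answers both questions for proper cones in finite dimensions whose intersection and sum are proper. Such paths exist, and there is *only one* rule for choosing them that is continuous and consistent on subintervals. Duality is not among the assumptions, yet this rule, written $[K_0,K_1]_s$, satisfies
$$[K_0,K_1]_s^*=[K_0^*,K_1^*]_s .$$
Normed spaces behave quite differently [3]. For every $p\ge1$, the norms $((1-s)N_0^p+sN_1^p)^{1/p}$ interpolate contractions, depend continuously on $s$ and are consistent on subintervals, and none of these rules commutes with duality.

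The construction is suggested by (1). As functions of $\log\tan\theta$, the value $\lambda_1(x)$ is concave and the value $\lambda_2(x)$ is convex. We impose the same two conditions on a general path of cones, for every choice of axis, and prove that they determine exactly one path with given ends.

Several earlier results are related to ours. Barker and Foran [1] showed that a cone contained in its dual lies in a self-dual cone. Netzer [11] extended this to systems of cones by Zorn's lemma and deduced that self-dual tensor products exist. These arguments do not single out a cone or a path. Besau and Schuster [4] proved that the convex hull is essentially the only nontrivial operation on spherical convex bodies that commutes with projections; condition (S2) below requires only an inclusion. The geometric means of convex bodies of Milman and Rotem [10] use an origin and a linear structure, so for cones they would require a choice of axis and cross-section. For two Lorentzian metrics, a geometric mean was studied by Hassan and Kocic [9].

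Interpolation of norms and convex functions is treated as a boundary value problem in [5, 6, 13], and we adopt that point of view. We also borrow Perron's method and the doubling of variables from the theory of viscosity solutions [7]. The proofs themselves use only finite-dimensional convexity.

We close the introduction with the notation and the main definitions. The letters $V,W$ denote nonzero finite-dimensional Euclidean spaces, and $T^*$ is the adjoint of a linear map $T$. A cone is *proper* if it is closed, convex and pointed and has nonempty interior. Its dual is $K^*:=\{\xi\mid\langle\xi,x\rangle\ge0\ \ \forall x\in K\}$. Convergence of cones means Hausdorff convergence of their intersections with the unit ball.

(a) Let $K\subseteq V$ and $L\subseteq W$ be proper cones and let $\Omega\subseteq V$. A map $F:\Omega\to W$ is *$(K,L)$-monotone* if $x,y\in\Omega$ and $x-y\in K$ imply $F(x)-F(y)\in L$.

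(b) A couple $(K_0,K_1)$ of proper cones in $V$ is *compatible* if
$$\operatorname{int}K_0\cap\operatorname{int}K_1\ne\emptyset\quad\text{and}\quad\operatorname{int}K_0^*\cap\operatorname{int}K_1^*\ne\emptyset .$$
Equivalently, $K_0\cap K_1$ and $K_0+K_1$ are proper.

(c) An *interpolation scale* assigns to each compatible couple, in each space $V$, and each $s\in[0,1]$ a proper cone $K_s=M_s(K_0,K_1)$ in $V$, subject to the following conditions.

- **(S1)** The map $s\mapsto K_s$ is continuous and takes the given values $K_0,K_1$ at the ends.
- **(S2)** If $(K_0,K_1)$ and $(L_0,L_1)$ are compatible and a linear map $T$ satisfies $TK_j\subseteq L_j$ for $j=0,1$, then $TK_s\subseteq L_s$.
- **(S3)** $M_r(K_\alpha,K_\beta)=K_{(1-r)\alpha+r\beta}$ for all $\alpha,\beta,r\in[0,1]$.

The couple in (S3) is automatically compatible, as Lemma 3.1(a) will show.

## 2 Concave and Convex Paths of Cones

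In this section we solve a boundary value problem for paths of cones. For a proper cone $K$ and $a\in\operatorname{int}K$, define
$$\lambda_K(x;a):=\max\{\lambda\mid x-\lambda a\in K\}=\min\{\langle\xi,x\rangle\mid \xi\in K^*,\ \langle\xi,a\rangle=1\}. \tag{2}$$
This number is nonnegative exactly when $x\in K$, and positive exactly when $x\in\operatorname{int}K$. For $K=\mathcal L_\theta$ and $a=(1,0)$, the values (1) are $\lambda_K(x;a)$ and $-\lambda_{K^*}(-x;a)$.

We use two standard facts about convergence of convex sets; see [12, Chapters 4 and 11].

First, duality is continuous, and each interior point of a proper cone $K$ has a neighborhood contained in all proper cones close to $K$.

Second, fix $e,u$ with $\langle u,e\rangle=1$. The proper cones with $e\in\operatorname{int}K$ and $u\in\operatorname{int}K^*$ correspond to the convex bodies in $u^\perp$ with $0$ in their interior, through
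$$S(K):=\{z\in u^\perp\mid e+z\in K\}. \tag{3}$$
The gauge of $S(K)$ is $-\lambda_K(\cdot\,;e)$. Within this class, convergence of cones is equivalent to Hausdorff convergence of the bodies $S(K)$, and also to pointwise convergence of the functions $\lambda_K(\cdot\,;e)$.

**Definition 2.1** A *path* is a continuous family $(K_s)_{s\in I}$ of proper cones, indexed by a compact interval, such that $\bigcap_s\operatorname{int}K_s$ and $\bigcap_s\operatorname{int}K_s^*$ are nonempty. A path is called

(a) *concave* if, for all $x$ and $a$, the function $s\mapsto\lambda_{K_s}(x;a)$ is concave on every interval on which $a\in\operatorname{int}K_s$;

(b) *convex* if the dual path $(K_s^*)$ is concave;

(c) a *geodesic* if it is both concave and convex.

For any path, the set $\{(s,a)\mid a\in\operatorname{int}K_s\}$ is open in $I\times V$, and $\lambda_{K_s}(x;a)$ is continuous in $(s,x)$ wherever it is defined. Concavity of a path is a local property in $s$, and it is preserved by affine changes of parameter.

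**Lemma 2.1** *A path $(K_s)_{s\in I}$ is concave if and only if it passes the following test. Whenever $[\alpha,\beta]\subseteq I$, $a\in\operatorname{int}K_s$ for all $s\in[\alpha,\beta]$, and $x_s=x+sca$ with $c\in\mathbb R$, we have*
$$x_\alpha\in K_\alpha,\quad x_\beta\in K_\beta\quad\Longrightarrow\quad x_s\in K_s\quad\forall s\in[\alpha,\beta].$$

*Proof* The relation $x_s\in K_s$ means $\lambda_{K_s}(x;a)\ge-cs$. Adding a multiple of $a$ to $x$ adds a constant to the left side. Hence the test says that $\lambda_{K_s}(x;a)$ dominates on $[\alpha,\beta]$ every affine function that it dominates at the ends. This is concavity. □

The next lemma provides the competitors for Perron's method.

**Lemma 2.2** *Let $(B_s)_{s\in I}$ be a concave path and let $e\in\bigcap_s\operatorname{int}B_s$. Let $\xi_s=\xi+s\zeta$ satisfy $\langle\xi_s,e\rangle>0$ on $I$. Suppose that, for a fixed sign $\omega\in\{1,-1\}$, we have $\omega\zeta\in B_s^*$ for all $s\in I$. Then*
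$$B_s':=\{x\in B_s\mid\langle\xi_s,x\rangle\ge0\}$$
*is a concave path.*

*Proof* The cones $B_s'$ are proper and contain $e$ in their interiors. They form a path because $B_s'\subseteq B_s$ and
$$\lambda_{B_s'}(x;e)=\min\left\{\lambda_{B_s}(x;e),\ \frac{\langle\xi_s,x\rangle}{\langle\xi_s,e\rangle}\right\}.$$
Let $x_s=x+sca$ satisfy the hypotheses of the test in Lemma 2.1 for $(B_s')$. Then $x_s\in B_s$ on $[\alpha,\beta]$, since $(B_s)$ is concave. The function $q(s):=\langle\xi_s,x_s\rangle$ is nonnegative at both ends, and
$$q'(s)=\langle\zeta,x_s\rangle+c\langle\xi_s,a\rangle,\qquad q''(s)=2c\langle\zeta,a\rangle .$$
If $\omega c\le0$, then $q$ is concave. If $\omega c>0$, then $\omega q'\ge0$, so $q$ is monotone. In either case $q\ge0$ on $[\alpha,\beta]$. □

We now come to the key step. It says that a convex path cannot touch a concave path from inside along a single ray at which the boundary is moving.

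**Lemma 2.3** *Let $(A_s)$ be a convex path in $V$ and $(B_s)$ a concave path in $W$, both defined for $s$ in a neighborhood of $0$. Let $e\in\bigcap_s\operatorname{int}B_s$, and let $T$ be a linear map with $TA_s\subseteq B_s$ for all $s$. Then no $x\in A_0$ has both of the following properties:*

(i) *$Tz\in\operatorname{int}B_0$ for every $z\in A_0\setminus\mathbb R_+x$;*

(ii) *$\lambda_{B_0}(Tx;e)=0$, and there are $\nu\ne0$ and $C>0$ such that $\lambda_{B_s}(Tx;e)\ge\nu s-Cs^2$ for all small $|s|$.*

*Proof* Suppose that such an $x$ exists, and put $y:=Tx$. After reversing the parameter if necessary, we may assume $\nu>0$. For small $\delta>0$ let
$$D_\delta:=\bigcap_{|s|\le\delta}B_s .$$
These proper cones all contain a fixed ball centered at $e$.

**Step 1: separation.** There is no $v\in\operatorname{int}D_\delta$ with $y-v\in\operatorname{int}B_\delta$ and $y+v\in\operatorname{int}B_{-\delta}$. Otherwise, for small $\varepsilon>0$, Lemma 2.1 applied to $y-\varepsilon e-(s/\delta)v$ would give $y-\varepsilon e\in B_0$, contrary to (ii).

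Thus the affine subspace $\{(y-v,y+v,v)\mid v\in W\}$ misses the interior of $B_\delta\times B_{-\delta}\times D_\delta$. By separation, there is a nonzero triple $(\eta_+,\eta_-,\zeta)\in B_\delta^*\times B_{-\delta}^*\times D_\delta^*$, depending on $\delta$, which is nonpositive on this subspace. This means
$$\zeta=\eta_+-\eta_-,\qquad\langle\eta_++\eta_-,y\rangle\le0. \tag{4}$$
The inner products of these three vectors with $e$ are nonnegative and not all zero. We may therefore normalize so that
$$\langle\eta_+,e\rangle=1,\qquad\langle\zeta,e\rangle=\kappa,\qquad\langle\eta_-,e\rangle=1-\kappa,\qquad 0\le\kappa\le1 .$$

**Step 2: the direction of $\zeta$.** Take $\delta\le\nu/(2C)$. From (2) and (ii),
$$\langle\eta_+,y\rangle\ge\nu\delta-C\delta^2\ge\frac{\nu\delta}{2},\qquad \langle\eta_-,y\rangle\ge-(1-\kappa)(\nu\delta+C\delta^2). \tag{5}$$
Together with (4), these bounds give $0\ge\kappa\nu\delta-2C\delta^2$, that is, $\kappa\le2C\delta/\nu$. They also give
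$$\langle\zeta,y\rangle\ge2\langle\eta_+,y\rangle\ge\nu\delta .$$
In particular $\zeta\ne0$, so $\kappa>0$, and
$$\langle\zeta/\kappa,y\rangle\ge\frac{\nu^2}{2C}.$$

The vectors $\zeta/\kappa$ are bounded, since they are nonnegative on a fixed ball around $e$ and have inner product $1$ with $e$. Along a sequence $\delta\to0$ they converge to some $\zeta_0$. Every interior point of $B_0$ belongs to $D_\delta$ for small $\delta$, so $\zeta_0\in B_0^*$. Moreover $\langle\zeta_0,Tx\rangle>0$. In view of (i), $T^*\zeta_0$ is strictly positive on $A_0\setminus\{0\}$, that is, $T^*\zeta_0\in\operatorname{int}A_0^*$.

By continuity of the path $(A_s^*)$, we can now fix one $\delta$ in the sequence for which
$$T^*\zeta\in\operatorname{int}A_s^*\qquad\forall s\in[-\delta,\delta].$$

**Step 3: the contradiction.** By compactness there is $\rho\in(0,1)$ such that $T^*(\zeta-\rho\eta_+)\in\operatorname{int}A_s^*$ for all $s\in[-\delta,\delta]$. This vector is the difference of
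$$\xi_+:=(1-\rho)T^*\eta_+\in A_\delta^*\quad\text{and}\quad\xi_-:=T^*\eta_-\in A_{-\delta}^* .$$
Since $(A_s^*)$ is concave, Lemma 2.1 gives $\frac12(\xi_++\xi_-)\in A_0^*$. However, (4) and (5) yield
$$\langle\xi_++\xi_-,x\rangle=\langle\eta_++\eta_-,y\rangle-\rho\langle\eta_+,y\rangle<0 .$$
This contradicts $x\in A_0$. □

To apply Lemma 2.3 we need a contact point with $\nu\ne0$. We obtain one by shifting one parameter against the other, in the spirit of Barles and Busca [2].

**Lemma 2.4** *Let $G:[0,1]^2\to\mathbb R$ be continuous and convex in each variable separately. Suppose that*
$$\max_{s}G(s,s)>\max\{G(0,0),G(1,1)\}. \tag{6}$$
*Then there are $(t_0,s_0)\in(0,1)^2$, $\nu\ne0$ and $C>0$ such that, for all small $|h|$ and $|k|$,*
$$G(t_0+h,s_0+k)\le G(t_0,s_0)+\nu(h-k)+C(h-k)^2. \tag{7}$$

*Proof* The function $g(\sigma):=\max\{G(t,s)\mid t-s=\sigma\}$ is continuous. By (6) and compactness, there is $r>0$ such that for $|\sigma|\le r$ all the maximizers lie in $(0,1)^2$.

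We claim that $g$ is not constant on $[-r,r]$. Suppose it is, and let $s_1$ be the smallest maximizer of $G(s,s)$. Then $(s_1,s_1)$ is an interior local maximizer of $G$. A convex function on an interval that attains its maximum in the interior is constant. Applying this first in $t$ and then in $s$, we find that $G$ is constant near $(s_1,s_1)$. This contradicts the choice of $s_1$.

Choose $r'<r$ so that $g$ is not constant on $[-r',r']$, and choose $C$ so that $C(r-r')^2$ exceeds the oscillation of $g$. For $|\tau|\le r'$, every maximizer of $g(\sigma)-C(\sigma-\tau)^2$ over $[-r,r]$ then lies in $(-r,r)$. If $\tau$ itself were always a maximizer, we would have $|g(\sigma)-g(\tau)|\le C(\sigma-\tau)^2$ on $[-r',r']$, and $g$ would be constant there. Hence some $\tau$ has a maximizer $\sigma_0\ne\tau$.

Put $\nu:=2C(\sigma_0-\tau)$. Then $g(\sigma_0+d)\le g(\sigma_0)+\nu d+Cd^2$ for small $|d|$. Any point $(t_0,s_0)$ attaining $g(\sigma_0)$ satisfies (7). □

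These lemmas yield a comparison principle. It requires neither smoothness nor strict convexity of the cones.

**Theorem 2.1** *Let $(A_s)_{0\le s\le1}$ be a convex path in $V$ and $(B_s)_{0\le s\le1}$ a concave path in $W$. If a linear map $T$ satisfies $TA_0\subseteq B_0$ and $TA_1\subseteq B_1$, then $TA_s\subseteq B_s$ for all $s$.*

*Proof* Choose $u\in\bigcap_t\operatorname{int}A_t^*$ and $e\in\bigcap_s\operatorname{int}B_s$. The compact sets $\Sigma_t:=\{z\in A_t\mid\langle u,z\rangle=1\}$ depend continuously on $t$. For $\varepsilon>0$ define the continuous function
$$G(t,s):=\max_{z\in\Sigma_t}\big\{\varepsilon\|z\|-\lambda_{B_s}(Tz;e)\big\}.$$
It is convex in $s$ because $(B_s)$ is concave. By (2),
$$G(t,s)=\max\big\{-\lambda_{A_t^*}(T^*\eta-w;u)\ \big|\ \eta\in B_s^*,\ \langle\eta,e\rangle=1,\ \|w\|\le\varepsilon\big\},$$
so it is also convex in $t$, because $(A_t^*)$ is concave.

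Suppose that the conclusion fails. Then $\max_sG(s,s)$ is bounded below by a positive number independent of $\varepsilon$, whereas $G(0,0)$ and $G(1,1)$ are at most a constant times $\varepsilon$. Fix $\varepsilon$ so small that (6) holds, and take $t_0,s_0,\nu,C$ from Lemma 2.4.

Let $x\in\Sigma_{t_0}$ attain $\mu:=G(t_0,s_0)$. Put $\bar x:=x/\|x\|$ and
$$T'z:=Tz+\langle\mu u-\varepsilon\bar x,z\rangle e .$$
For $z\in\Sigma_t$ we have
$$\lambda_{B_s}(T'z;e)\ge\mu-G(t,s)+\varepsilon\big(\|z\|-\langle\bar x,z\rangle\big), \tag{8}$$
and both sides vanish at $(t,s,z)=(t_0,s_0,x)$. We combine (7) and (8) in three ways.

- Taking $(t,s)=(t_0+h,s_0+h)$ gives $T'A_{t_0+h}\subseteq B_{s_0+h}$ for small $|h|$.
- Taking $(t,s)=(t_0,s_0)$ gives $T'z\in\operatorname{int}B_{s_0}$ for all $z\in\Sigma_{t_0}\setminus\{x\}$.
- Taking $(t,s,z)=(t_0,s_0+h,x)$ gives $\lambda_{B_{s_0+h}}(T'x;e)\ge\nu h-Ch^2$, with equality at $h=0$.

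This contradicts Lemma 2.3 for the paths $(A_{t_0+h})$, $(B_{s_0+h})$ and the map $T'$. □

**Theorem 2.2** *Every compatible couple $(K_0,K_1)$ is joined by exactly one geodesic on $[0,1]$. It is the smallest concave path and the largest convex path with these ends.*

*Proof* Uniqueness and the last assertion follow from Theorem 2.1 with $T$ the identity. It remains to prove existence. Fix $e\in\operatorname{int}(K_0\cap K_1)$ and $u\in\operatorname{int}(K_0+K_1)^*$.

Let $\mathcal F$ be the set of concave paths $(B_s)_{0\le s\le1}$ with $B_0\supseteq K_0$ and $B_1\supseteq K_1$. It contains the constant path $K_0+K_1$. By Lemma 2.1 with $c=0$, every member satisfies $B_s\supseteq K_0\cap K_1$. Hence
$$P_s:=\bigcap_{B\in\mathcal F}B_s$$
is a proper cone between $K_0\cap K_1$ and $K_0+K_1$.

On an interval where $a\in\operatorname{int}P_s$, the function $\lambda_{P_s}(x;a)=\inf_{B\in\mathcal F}\lambda_{B_s}(x;a)$ is concave and upper semicontinuous. For $a=e$ the interval is $[0,1]$, and a finite function with these two properties is continuous there. Thus $(P_s)$ is a concave path.

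Next we check its ends. Let $0\ne\xi\in K_0^*$, and choose $c>0$ with $\xi+cu\in K_1^*$. By Lemma 2.2, the cones
$$\{x\in K_0+K_1\mid\langle\xi+scu,x\rangle\ge0\}$$
form a member of $\mathcal F$. Hence $\xi\in P_0^*$, and so $P_0=K_0$. In the same way $P_1=K_1$.

Finally, we verify the test of Lemma 2.1 for $(P_s^*)$. Let $\xi_s=\xi+scb$, where $b\in\operatorname{int}P_s^*$ on $[\alpha,\beta]$, and suppose that $\xi_\alpha\in P_\alpha^*$ and $\xi_\beta\in P_\beta^*$. For $\varepsilon>0$, the vector $\xi_s+\varepsilon u$ belongs to $\operatorname{int}P_s^*$ when $s$ is near $\alpha$ or $\beta$. Its inner product with $e$ is affine in $s$, and hence positive on $[\alpha,\beta]$. Define
$$B_s:=\{x\in P_s\mid\langle\xi_s+\varepsilon u,x\rangle\ge0\}\quad\text{for }s\in[\alpha,\beta],$$
and $B_s:=P_s$ for all other $s$.

This path is concave on $[\alpha,\beta]$ by Lemma 2.2, and it agrees with $(P_s)$ near every point outside $(\alpha,\beta)$. Since concavity is local, it belongs to $\mathcal F$. Therefore $P_s\subseteq B_s$, which says that $\xi_s+\varepsilon u\in P_s^*$ on $[\alpha,\beta]$. Letting $\varepsilon\to0$ shows that $(P_s)$ is convex. □

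We denote this geodesic by $s\mapsto[K_0,K_1]_s$.

## 3 Interpolation of Cone Monotonicity

We now show that the geodesics form an interpolation scale and that there is no other. Uniqueness comes from testing a scale on the planar cones
$$E(p):=\mathbb R_+(1,-p)+\mathbb R_+(0,1),\qquad p\in\mathbb R,$$
which increase with $p$.

By a *mean* we understand a rule $M$ that assigns to every compatible couple a proper cone in the same space, satisfies $M(\mathbb R_+,\mathbb R_+)=\mathbb R_+$, and has property (S2):
$$TK_j\subseteq L_j\ \ (j=0,1)\quad\Longrightarrow\quad TM(K_0,K_1)\subseteq M(L_0,L_1).$$
Each member $M_s$ of an interpolation scale is a mean, the normalization being forced by (S1). Passing to adjoints shows that
$$M^\dagger(K_0,K_1):=M(K_0^*,K_1^*)^*$$
is a mean whenever $M$ is.

**Lemma 3.1** *Every mean $M$ has the following properties.*

(a) *$K_0\cap K_1\subseteq M(K_0,K_1)\subseteq K_0+K_1$.*

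(b) *$M(E(p),E(q))=E(m(p,q))$ for a number $m(p,q)$ between $p$ and $q$, and*
$$m(cp+d,cq+d)=c\,m(p,q)+d\qquad(c>0,\ d\in\mathbb R).$$

(c) *For all $x\in V$ and $a\in\operatorname{int}(K_0\cap K_1)$,*
$$\lambda_{M(K_0,K_1)}(x;a)\ge m\big(\lambda_{K_0}(x;a),\lambda_{K_1}(x;a)\big).$$

*Proof* (a) Apply (S2) to the maps $t\mapsto tx$ with $x\in K_0\cap K_1$, and to the functionals $\langle\xi,\cdot\rangle$ with $\xi\in K_0^*\cap K_1^*$.

(b) A closed convex cone between $E(p)$ and $E(q)$ is again of the form $E(m)$. The invertible map $(y_1,y_2)\mapsto(y_1,cy_2-dy_1)$ sends $E(p)$ onto $E(cp+d)$ for every $p$. Apply (S2) to this map and to its inverse.

(c) The map $(y_1,y_2)\mapsto y_1x+y_2a$ sends $E(p)$ into a proper cone $K$ with $a\in\operatorname{int}K$ if and only if $p\le\lambda_K(x;a)$. Apply (S2) to this map. □

The following is our main theorem.

**Theorem 3.1** *The rule $M_s(K_0,K_1)=[K_0,K_1]_s$ is an interpolation scale, and it is the only one. It is jointly continuous in $(K_0,K_1,s)$, and every compatible couple satisfies*
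$$[K_0,K_1]_s=[K_1,K_0]_{1-s},\qquad [K_0,K_1]_s^*=[K_0^*,K_1^*]_s. \tag{9}$$

*Proof* **Existence.** Property (S1) is part of Theorem 2.2, and (S2) follows from Theorem 2.1. An affine reparametrization of a geodesic is a geodesic, and so is the dual of a geodesic. Hence (S3) and (9) follow from the uniqueness in Theorem 2.2.

**Continuity.** Choose $e\in\operatorname{int}(K_0\cap K_1)$ and $u\in\operatorname{int}(K_0+K_1)^*$ with $\langle u,e\rangle=1$. For $0<c<1$, the linear map
$$H_cx:=cx+(1-c)\langle u,x\rangle e$$
multiplies the sections (3) by $c$. If $K_j'$ is close enough to $K_j$ for $j=0,1$, then $H_cK_j\subseteq K_j'$ and $H_cK_j'\subseteq K_j$. By (S2), the corresponding geodesics satisfy
$$cS(K_s)\subseteq S(K_s')\subseteq c^{-1}S(K_s)\qquad\forall s\in[0,1].$$
Together with (S1), this gives joint continuity.

**Uniqueness.** Let $(M_s)$ be any interpolation scale, and let $m_s$ be the function associated with $M_s$ in Lemma 3.1(b). Put $\phi(s):=m_s(0,1)$. Then $\phi:[0,1]\to[0,1]$ is continuous, $\phi(0)=0$, $\phi(1)=1$, and
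$$m_s(p,q)=p+\phi(s)(q-p)\qquad\text{for }p\le q .$$
Apply (S3) to the couple $(E(0),E(1))$. The choice $\alpha=0$ gives $\phi(r\beta)=\phi(r)\phi(\beta)$. The choice $\beta=1$ shows that $s\mapsto1-\phi(1-s)$ is multiplicative as well. By continuity,
$$\phi(s)=s^k=1-(1-s)^l$$
for some $k,l>0$. Comparing the two expressions as $s\to0$ gives $k=l=1$.

The reversed rule $(K_0,K_1)\mapsto M_{1-s}(K_1,K_0)$ is also an interpolation scale, so the same argument covers $p\ge q$. Thus $m_s(p,q)=(1-s)p+sq$ for all $p,q$.

Now let $K_s=M_s(K_0,K_1)$. This is a path by (S1) and Lemma 3.1(a). If $a\in\operatorname{int}K_\alpha\cap\operatorname{int}K_\beta$, then (S3) and Lemma 3.1(c) give
$$\lambda_{K_{(1-r)\alpha+r\beta}}(x;a)\ge(1-r)\lambda_{K_\alpha}(x;a)+r\lambda_{K_\beta}(x;a).$$
Hence $(K_s)$ is concave. The family $(M_s^\dagger)$ is an interpolation scale too, so $K_s^*=M_s^\dagger(K_0^*,K_1^*)$ is concave for the same reason. Therefore $(K_s)$ is the geodesic of Theorem 2.2. □

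**Remark 3.1** By (S2) applied to the identity map, $[K_0,K_1]_s$ does not depend on the inner product. Neither continuity nor (S3) can be omitted from the uniqueness statement. The rule that takes the value $K_0\cap K_1$ for all $0<s<1$ fails only continuity, and the rule $[K_0,K_1]_{s^2}$ fails only (S3). Some compatibility is also needed, since no continuous family of proper cones joins $\mathbb R_+$ to $-\mathbb R_+$.

The scale interpolates nonlinear maps as well.

**Theorem 3.2** *Let $(K_0,K_1)$ and $(L_0,L_1)$ be compatible couples in $V$ and $W$, let $\Omega\subseteq V$ be open and convex, and let $F:\Omega\to W$ be continuous. If $F$ is $(K_j,L_j)$-monotone for $j=0,1$, then $F$ is $([K_0,K_1]_s,[L_0,L_1]_s)$-monotone for all $s\in[0,1]$.*

*Proof* As in [15, Theorem 2.1], a smooth map on an open convex set is $(K,L)$-monotone if and only if all its Jacobians send $K$ into $L$. One direction follows from difference quotients, and the other from integration along segments.

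Let $F_\rho$ be the convolution of $F$ with a smooth probability density supported in the ball of radius $\rho$. It is defined on the open convex set of points whose closed $\rho$-ball lies in $\Omega$, and it is $(K_j,L_j)$-monotone there for $j=0,1$. Applying (S2) to its Jacobians proves the conclusion for $F_\rho$. Since $F_\rho\to F$ pointwise as $\rho\to0$ and the cones are closed, the conclusion holds for $F$. □

The midpoint can also be characterized by itself, with no continuity assumption. Call a mean $M$ *symmetric* if $M(K_0,K_1)=M(K_1,K_0)$, and *balanced* if
$$M\big(M(K_0,N),M(N,K_1)\big)=N,\qquad\text{where }N:=M(K_0,K_1).$$

**Theorem 3.3** *There are exactly three symmetric balanced means, namely*
$$K_0\cap K_1,\qquad K_0+K_1,\qquad [K_0,K_1]_{1/2}.$$

*Proof* The first two rules are clearly symmetric balanced means, and the third is one by Theorem 3.1. They differ on the couple $(E(0),E(1))$.

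Conversely, let $M$ be a symmetric balanced mean. By Lemma 3.1(b),
$$m(p,q)=(1-w)\min\{p,q\}+w\max\{p,q\}$$
for some weight $w\in[0,1]$. For the couple $(E(0),E(1))$, the balance condition reads
$$(1-w)w^2+w(2w-w^2)=w,$$
so $w\in\{0,\frac12,1\}$. Interchanging the coordinates maps $E(p)^*$ onto $E(-p)$. Hence the symmetric balanced mean $M^\dagger$ has weight $1-w$.

**Case 1** For $w=1$, Lemma 3.1(c) shows that $M(K_0,K_1)$ contains $K_0$ and $K_1$. By Lemma 3.1(a), $M$ is the sum.

**Case 2** For $w=0$, Case 1 applies to $M^\dagger$, so $M$ is the intersection.

**Case 3** For $w=\frac12$, define $K_s$ for dyadic $s\in[0,1]$ by repeated bisection with $M$. Then
$$K_{k/2^i}=M\big(K_{(k-1)/2^i},K_{(k+1)/2^i}\big),\qquad0<k<2^i. \tag{10}$$
For odd $k$ this is the definition. For even $k$ it follows from the balance condition by induction on $i$.

All these cones lie between $K_0\cap K_1$ and $K_0+K_1$. Fix $e\in\operatorname{int}(K_0\cap K_1)$. By (10) and Lemma 3.1(c), each function $s\mapsto\lambda_{K_s}(x;e)$ is bounded and concave on the dyadic numbers. Its restriction to the dyadic numbers in $(0,1)$ therefore extends continuously to $[0,1]$. Through the gauges of the sections (3), these extensions define a path $(\widetilde K_s)$ that agrees with $K_s$ at all dyadic $s\in(0,1)$.

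Concavity gives $\widetilde K_j\supseteq K_j$ for $j=0,1$. The cones $K_s^*$ are generated in the same way by $M^\dagger$, so also $\widetilde K_j^*\supseteq K_j^*$. Hence $\widetilde K_j=K_j$.

On any interval where $a\in\operatorname{int}\widetilde K_s$, the function $\lambda_{\widetilde K_s}(x;a)$ is continuous. It is concave on each dyadic grid by (10) and Lemma 3.1(c), and so it is concave. The same holds for the dual path. Thus $(\widetilde K_s)$ is the geodesic from $K_0$ to $K_1$, and $M(K_0,K_1)=[K_0,K_1]_{1/2}$. □

## 4 Circular Cones and Self-Dual Cones

To identify a path as the interpolation path, it suffices to check that it is a geodesic. We do this for two families containing the circular cones, and then turn to self-duality. For a norm $N$ on $\mathbb R^{n-1}$, with dual norm $N^*$, and for $r>0$, put
$$K_N(r):=\{(t,z)\in\mathbb R\times\mathbb R^{n-1}\mid N(z)\le rt\}.$$

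**Theorem 4.1** *For every norm $N$ and all $r_0,r_1>0$,*
$$[K_N(r_0),K_N(r_1)]_s=K_N(r_0^{1-s}r_1^s).$$
*In particular, $[\mathcal L_{\theta_0},\mathcal L_{\theta_1}]_s=\mathcal L_{\theta_s}$, where $\tan\theta_s=(\tan\theta_0)^{1-s}(\tan\theta_1)^s$.*

*Proof* Write $r(s)=r_0\exp(cs)$ with $r(1)=r_1$. Since $K_N(r)^*=K_{N^*}(1/r)$, the dual path is of the same type. It is therefore enough to prove concavity.

Let $(t_s,z_s)$ be a segment as in Lemma 2.1, with velocity $(t',z')$. Note that $t_s\ge0$ on $[\alpha,\beta]$. If the velocity is zero, the test holds because $r$ is monotone. Otherwise $N(z')<r(s)|t'|$ on $[\alpha,\beta]$.

Put $h(s):=r(s)t_s$, and suppose that $N(z_s)-h(s)$ has a positive maximum, necessarily at an interior point. The function $N(z_s)$ is Lipschitz with constant $N(z')$. Hence at that point
$$r|ct_s+t'|=|h'|\le N(z')<r|t'|,$$
and therefore
$$t_sh''=r\big((ct_s+t')^2-(t')^2\big)<0 .$$
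Thus $h''<0$ there, and $N(z_s)-h(s)$ is strictly convex near its maximizer. This is impossible. □

Together with Theorem 3.2, this shows how monotonicity depends on the angle for any continuous map.

**Corollary 4.1** *Let $\Omega\subseteq\mathbb R^n$ be open and convex, and let $F:\Omega\to\mathbb R^m$ be continuous, where $n,m\ge2$. Then the set*
$$\{(\log\tan\alpha,\log\tan\beta)\mid F\text{ is }(\mathcal L_\alpha,\mathcal L_\beta)\text{-monotone}\}$$
*is convex.*

**Example 4.1** The logarithms cannot be removed. Let $T(x_1,x_2)=(2x_1+x_2,\,x_1+x_2)$ on $\mathbb R^2$. For $r=\tan\alpha\le1$, we have $T\mathcal L_\alpha\subseteq\mathcal L_\beta$ if and only if $\tan\beta\ge(1+r)/(2+r)$. This holds for $(\tan\alpha,\tan\beta)=(\frac13,\frac47)$ and $(1,\frac23)$. It fails for their average $(\frac23,\frac{13}{21})$, because $\frac{13}{21}<\frac58$.

Next we allow different axes and elliptic sections. A proper cone $K\subseteq\mathbb R^n$, $n\ge2$, is a *nappe* of a symmetric matrix $J$ with one positive and $n-1$ negative eigenvalues if $K\cup(-K)=\{x\mid x^TJx\ge0\}$. For $s=\frac12$, the matrix in the following theorem is the geometric mean considered in [9].

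**Theorem 4.2** *Let $K_0,K_1$ be compatible nappes of $J_0,J_1$. Then $J_0^{-1}J_1$ has no eigenvalue in $(-\infty,0]$, and $[K_0,K_1]_s$ is the nappe containing $K_0\cap K_1$ of*
$$J_s:=J_0(J_0^{-1}J_1)^s,$$
*where the principal power is used.*

*Proof* Fix $e\in\operatorname{int}(K_0\cap K_1)$ and $u\in\operatorname{int}(K_0+K_1)^*$. Let $\mathcal Q(e,u)$ be the set of symmetric matrices $J$ that satisfy $e^TJe>0$ and are negative definite on $u^\perp$. It is closed under sums and positive multiples. Its members are exactly the matrices having a nappe $K$ with $e\in\operatorname{int}K$ and $u\in\operatorname{int}K^*$. Since $K^*=JK$ is a nappe of $J^{-1}$, inversion interchanges $\mathcal Q(e,u)$ and $\mathcal Q(u,e)$.

In particular, $J_1+\tau J_0$ is invertible for all $\tau\ge0$, which proves the first assertion. The usual integral formula for fractional powers gives
$$J_s=\frac{\sin\pi s}{\pi}\int_0^\infty\tau^{s-1}\big(J_0^{-1}+\tau J_1^{-1}\big)^{-1}d\tau\in\mathcal Q(e,u),\qquad0<s<1 .$$
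Thus the nappes $K_s$ of $J_s$ that contain $e$ form a path. The dual path is given by $J_s^{-1}=J_0^{-1}(J_0J_1^{-1})^s$, which has the same form. Once again, only concavity has to be checked.

Put $X:=\log(J_0^{-1}J_1)$. Then $\dot J_s=J_sX$ is symmetric, so $\ddot J_s=X^TJ_sX$. Write $(p,q):=p^TJ_sq$. On an interval where $a\in\operatorname{int}K_s$, let
$$\lambda(s):=\lambda_{K_s}(x;a),\qquad y:=x-\lambda(s)a .$$
We may assume $x\notin\mathbb Ra$, since otherwise $\lambda$ is constant. Then $y\ne0$, $(y,y)=0$ and $(a,y)>0$, so $\lambda$ is smooth by the implicit function theorem.

Set $z:=Xy+2\dot y$. Differentiating $y^TJ_sy=0$ once and twice gives
$$(z,y)=0,\qquad 2\ddot\lambda\,(a,y)=(z,z)-2\dot\lambda^2(a,a).$$
Because of the signature of $J_s$, the relations $(z,y)=(y,y)=0$ with $y\neq 0$ imply $(z,z)\le0$. Since $(a,a)>0$, we conclude that $\ddot\lambda\le0$. □

Finally, we join a cone to its dual. The couple $(K,K^*)$ is compatible for every proper cone $K$. Indeed, if the two interiors were disjoint, separation would give a nonzero $\xi\in K^*\cap(-K)$, and then $\|\xi\|^2\le0$. We define
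$$K^{(s)}:=[K,K^*]_s,\qquad K^\#:=K^{(1/2)}.$$

**Theorem 4.3** *Let $K\subseteq V$ be a proper cone and let $\Omega\subseteq V$ be open and convex.*

(a) *$(K^{(s)})^*=K^{(1-s)}$. In particular, $K^\#$ is self-dual, and $K\cap K^*\subseteq K^\#\subseteq K+K^*$.*

(b) *The map $(K,s)\mapsto K^{(s/2)}$ is a strong deformation retraction of the space of proper cones in $V$ onto the space of self-dual cones. It commutes with orthogonal transformations.*

(c) *A continuous map $F:\Omega\to V$ that is both $(K,K)$-monotone and $(K^*,K^*)$-monotone is $(K^{(s)},K^{(s)})$-monotone for every $s\in[0,1]$. If $F$ is the gradient of a $C^1$ function, then $(K,K)$-monotonicity alone suffices.*

*Proof* (a) This follows from (9) and Lemma 3.1(a).

(b) The map is continuous by Theorem 3.1 and the continuity of duality. If $K=K^*$, the geodesic is constant. An orthogonal transformation commutes with duality, and it commutes with the scale by (S2).

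(c) The first assertion is a case of Theorem 3.2. If $F$ is a gradient, the mollified maps $F_\rho$ have symmetric Jacobians. A symmetric matrix that preserves $K$ also preserves $K^*$. Hence $(K,K)$-monotonicity of $F$ implies $(K^*,K^*)$-monotonicity of each $F_\rho$, and so of $F$. □

**Example 4.2** For every norm $N$, we have $K_N(1)^\#=\mathcal K^n$.

To see this, note that $K_N(1)^\#$ contains $(1,0)$ in its interior and is invariant under $(t,z)\mapsto(t,-z)$. It therefore equals $K_H(1)$ for some norm $H$, and self-duality gives $H=H^*$. From $\|z\|^2\le H(z)H^*(z)$ we get $H\ge\|\cdot\|$. Hence $H=H^*\le\|\cdot\|$, and $H$ is the Euclidean norm.

Consequently, a continuous gradient map on an open convex set that preserves the order of a $p$-order cone also preserves the order of the second-order cone. The same is true for the epigraphs of matrix norms studied in [8], with the Frobenius norm as the Euclidean norm.

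**Example 4.3** For proper cones $K$ and $L$, let $K\otimes_{\min}L$ be the convex cone generated by the tensors $x\otimes y$ with $x\in K$ and $y\in L$, and let $K\otimes_{\max}L:=(K^*\otimes_{\min}L^*)^*$. These proper cones are nested, so we may define
$$K\otimes_\#L:=[K\otimes_{\min}L,\ K\otimes_{\max}L]_{1/2}.$$
By (S2), this product respects tensor products of cone-preserving linear maps and the exchange of the two factors. By (9),
$$(K\otimes_\#L)^*=K^*\otimes_\#L^* .$$
The existence of a self-dual functorial tensor product is due to Netzer [11]. The scale supplies a distinguished one, without Zorn's lemma.

## 5 Conclusions

The angle of a circular cone is one instance of a structure shared by all compatible couples of proper cones in finite dimensions. Continuity, consistency on subintervals and the interpolation of monotone linear maps admit exactly one scale. That scale commutes with duality, has $\log\tan\theta$ as its parameter on circular cones, and attaches to every proper cone a self-dual cone in the way that $\mathcal K^n$ is attached to $\mathcal L_\theta$. No algebraic structure on the cones is used.

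Several questions remain open. We have closed formulas for the families in Theorems 4.1 and 4.2, but we do not know, for example, the whole path between two $p$-order cones with different exponents. Perron's method gives no complexity bound, so the cost of optimizing over $[K_0,K_1]_s$ deserves study. Finally, Lemma 2.3 relies on compactness, and an extension to ordered Banach spaces would need a different argument.
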